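# A Square-Root Law for Adaptive Tangent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A linearized network becomes more than a kernel method once its tangent features may be linearly transformed during training. We determine how much more, for the task of learning one neuron in $d$ dimensions. Kernels need order $d^k$ samples to learn the degree-$k$ part of the neuron. We prove that adaptive tangent features need $d^k/\min\{w,d^{k/2}\}$ samples, where $w$ is the largest possible rank of a weight matrix, up to factors polynomial in the number of matrices and the logarithm of the model size. The bound allows any architecture, any initialization and non-convex penalties, and its exponent $k/2$ is attained for even $k$. The barrier $d^{k/2}$ also holds for every norm penalty. For arbitrary features our bounds concern the error at the worst inputs. They concern the usual test error if the model is approximately sign symmetric, or if a small fixed fraction of the constraints may be dropped.

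## 1 Introduction

Neural networks are believed to owe much of their success to learning their own features. Their best understood approximation, the neural tangent kernel (NTK) [2], freezes the features at initialization, and the cost of doing so is known. A kernel method needs order $d^k$ samples to fit the degree-$k$ component of a single neuron [3–5], although the neuron has only $d$ parameters.

LeJeune and Alemohammad [1] proposed a model between these two. It remains linear in the tangent features, but learns a left and a right transformation of the features of each weight matrix. They showed that this is equivalent to interpolation with a spectral penalty, often non-convex, that favors low rank. They used it to interpret kernel alignment and low rank adaptation (LoRA) [6], and suggested that depth helps by supplying richer features to select from. Since the kernel now depends on the labels, kernel lower bounds no longer apply. We therefore ask:

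*How many samples can linear adaptation of the tangent features save? Can a suitable architecture or penalty close the gap to unrestricted feature learning?*

We make three contributions.

- We show that below $d^{k/2}$ samples, memorizing arbitrary labels incurs a smaller penalty than representing the neuron, whatever the features are (Theorem 1).
- We deduce that adaptivity can at best take the square root of the kernel sample complexity. In a two-layer network it can at best save one factor of $d$ (Theorem 2).
- We show that the bound is attained within the model of [1], for each matrix shape $d^j\times d^{k-j}$ (Proposition 3).

These results concern models that are linear in fixed features. They place no limit on the nonlinear network itself.

**Related work.** The lower bounds of [3–5] treat kernels and feature spaces of small dimension. Kamath et al. [5] explicitly leave other regularizers aside, noting that an $\ell_1$ penalty learns any finite class given one feature per hypothesis. Some limit on model size is thus necessary. Upper bounds of $d^{k-1}$ and $d^{\lceil k/2\rceil}$ for quadratic Taylor models are due to Bai and Lee [7] and Chen et al. [8]. Square reshaping is due to Mu et al. [9], who also prove lower bounds for sums of norms in Gaussian tensor recovery. Proposition 3 adapts their construction; our main contribution is the converse over all features. The exponent $k/2$ also arises for correlational statistical queries [10], when the low-degree coefficients of the target vanish. We need neither a query model nor vanishing coefficients.

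Our proof has algebraic precedents in the barriers for rank methods [11] and the bound on ranks of tensor slices in [12, Theorem 1.13]. Lemma 5 is an analytic counterpart of Flanders' maximal rank argument [13]. We also use the iterated Khintchine inequality [14], Razborov's polynomial method [15] and Mendelson's small-ball method [16].

Complete proofs are in Appendix A.

## 2 A framework for learning one neuron

**Notation.** Inputs are uniform on $\mathcal X=\{\pm1\}^d$. We write $x^S=\prod_{i\in S}x_i$, $\hat g(S)=\mathbb E[g(x)x^S]$, and $v\odot x$ for the entrywise product. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_i$ is the $i$-th largest singular value. Integers $2\le k\le k'$ are fixed as $d\to\infty$. The model, target and sample size may depend on $d$.

### 2.1 Linear models with adaptive features

For $B=(B_1,\dots,B_L)$ with $B_\ell\in\mathbb R^{P_\ell\times Q_\ell}$, let
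$$f_B(x)=\sum_{\ell=1}^L\langle\Phi_\ell(x),B_\ell\rangle,\qquad P=\sum_\ell P_\ell Q_\ell,\qquad \Lambda=L\log(dP).$$
In a network whose initial output has been subtracted, $\Phi_\ell(x)$ is the gradient with respect to the $\ell$-th weight matrix. We allow arbitrary functions $\Phi_\ell$, with no bound on their size. If they are random, they must be independent of the target and the sample, and we condition on them.

**Model 1.** *The penalty $\widetilde\Omega$ is of one of three types.*

1. *Adaptive features: $\widetilde\Omega(B)=\sum_{\ell,i}\tilde\omega_\ell(\sigma_i(B_\ell))$. Each $\tilde\omega_\ell:[0,\infty)\to[0,\infty)$ is positive away from $0$, the map $s\mapsto\tilde\omega_\ell(\sqrt s)$ is concave, and for a fixed $p>0$,*
$$\tilde\omega_\ell(us)\le u^p\,\tilde\omega_\ell(s)\quad\text{for all }u\in[0,1].\tag{1}$$
2. *LoRA with weight decay: $\widetilde\Omega(B)=\sum_\ell\|B_\ell\|_*$ if every $B_\ell$ has rank at most $r$, and $\widetilde\Omega(B)=\infty$ otherwise. Here $r\ge4\lceil2k\log_2d\rceil$.*
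3. *Any norm on $\mathbb R^P$.*

*Set $q=\min\{\max_\ell\min(P_\ell,Q_\ell),\,d^{k/2}\}$ for types 1 and 2, and $q=d^{k/2}$ for type 3.*

**Feature transformations.** By [1, Theorem 2], jointly learning the weights and the two transformations gives a spectral penalty with
$$\tilde\omega(s)=\min_{z_1,z_2\ge1}\ \omega^{(1)}(z_1)+\omega^{(2)}(z_2)+\frac{s^2}{z_1^2z_2^2}.\tag{2}$$
This is of type 1 for all power penalties $\omega^{(i)}(z)=\gamma_i|z-1|^{p_i}$ with fixed exponents and arbitrary weights $\gamma_i>0$, and also when a transformation is frozen (Appendix A.1). Schatten penalties $s^p$ with $0<p\le2$ are of type 1 as well.

**Symmetry.** Call the model *$\varepsilon$-symmetric* if for each $s\in\mathcal X$ there is a linear map $B\mapsto B^s$ that does not increase $\widetilde\Omega$ and satisfies
$$\|f_{B^s}-f_B(s\odot\cdot)\|_{L^2}\le\varepsilon\sum_\ell\|B_\ell\|_*.$$
With high probability, a fully connected ReLU network with standard Gaussian initialization and width at least $\mathrm{poly}(d,L,1/\varepsilon)$ has this property for types 1 and 2 (Appendix A.1).

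### 2.2 The target and the interpolant

The target is a neuron $f_v(x)=\rho(\langle v,x\rangle/\sqrt d)=g(v\odot x)$, with $v$ uniform on $\mathcal X$ and $\mathbb Eg^2\le1$. Define
$$a^2=\sum_{k\le|S|\le k'}\hat g(S)^2,\qquad h(x)=\frac1a\sum_{k\le|S|\le k'}\hat g(S)x^S,\qquad h_v(x)=h(v\odot x),$$
and assume $a>0$. Every polynomial of degree below $k$ has squared error at least $a^2$. Since $\hat h(S)$ depends only on $|S|$, we have $|\hat h(S)|\le\binom d{|S|}^{-1/2}$.

Let $x_1,\dots,x_N$ be uniform and independent of each other and of $v$. Let $y\in\mathbb R^N$ be any random vector with $\mathbb E\|y\|^2=O(N)$. For $\tau\in[0,1)$ we study
$$\widehat B\in\arg\min_B\widetilde\Omega(B)\quad\text{s.t.}\quad f_B(x_i)=y_i\ \text{ for all but at most }\tau N\text{ indices }i,\tag{3}$$
assuming that a minimizer of finite penalty exists. The problem in [1] is the case $\tau=0$. The $y_i$ may be clean or noisy labels. They may also be the fitted values of penalized least squares, whose solution has minimal penalty among the interpolants of its own fit.

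The risk at an input $x$, averaged over the target and the data, is
$$\mathcal R(x)=\mathbb E\big(f_{\widehat B}(x)-f_v(x)\big)^2.$$

## 3 The power of adaptive feature learning

### 3.1 Memorization is cheaper than learning

Our main result says that wherever a penalty budget suffices to correlate with the high-degree part of the neuron, half that budget suffices to fit arbitrary labels.

**Theorem 1.** *There is a constant $C=C(k',p)$ such that the following holds under Model 1 when*
$$N\le\frac{d^k}{q\,\Lambda^C}.\tag{4}$$
*Fix $\eta>0$. Let $(v,B)$ be any random pair with $v$ uniform and $\widetilde\Omega(B)\le R$, where $0<R<\infty$, and set*
$$A=\big\{x:\ \mathbb E[f_B(x)h_v(x)]\ge\eta,\ \ \mathbb Ef_B(x)^2\le9\big\}.$$
*With probability $1-o(1)$ over $x_1,\dots,x_N$, every $y$ with $\|y\|^2\le\Lambda N$ admits a $B'$ such that*
$$\widetilde\Omega(B')\le R/2\qquad\text{and}\qquad f_{B'}(x_i)=y_i\ \text{ whenever }x_i\in A.$$

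*Proof sketch.* For types 1 and 2, choose a feature transformation, without looking at labels, to maximize the log-determinant of the adapted kernel. If this kernel cannot memorize, second-order optimality splits the features into a low-dimensional part and parts of small variance. None of these parts can correlate with $h_v$. Type 3 uses a separate polynomial approximation argument.

Counting dimensions cannot prove this. Parities of degree $k$ also span order $d^k$ dimensions, yet the nuclear norm with $\Phi(x)=\operatorname{diag}(x^S)_{|S|=k}$ learns them from $O(k\log d)$ samples.

### 3.2 The square-root law

**Theorem 2.** *Assume Model 1 and (4). Fix $\eta>0$ with $a>\eta$. For all large $d$, every solution of (3) satisfies the following.*

*(a) We have $\mathcal R(x)\ge(a-\eta)^2$ on at least a fraction $c\max\{\tau,1/N\}$ of all inputs, where $c=c(k',\eta)>0$.*

*(b) If the model is $\varepsilon$-symmetric and $\varepsilon\sqrt N\sum_\ell\|\widehat B_\ell\|_*\to0$ in probability, then $\mathbb E_x\mathcal R(x)\ge(a-\eta)^2$.*

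Part (a) makes no assumption on the features. It always bounds the worst-input risk, and for fixed $\tau>0$ it bounds the test error below by a constant. Part (b) covers all exactly symmetric models. It also covers random ReLU networks whose width exceeds a polynomial in $d$, $L$ and the norm of the solution.

When $\Lambda=d^{o(1)}$, which allows $\exp(d^{o(1)})$ parameters, the sample sizes needed to learn degree $k$ are as follows, up to factors $d^{o(1)}$.

| Model | Lower bound |
|---|---|
| Fixed kernel, or vector-shaped weights | $d^k$ |
| Adaptive features or linearized LoRA, two layers | $d^{k-1}$ |
| Adaptive features or linearized LoRA, any architecture | $d^{k/2}$ |
| Any norm penalty on any features | $d^{k/2}$ |

For a ReLU neuron, $a$ stays bounded away from zero for every even $k$, because its even Hermite coefficients are nonzero. Hence no polynomial sample size drives the risk of these models to zero, in the senses of Theorem 2.

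The bound is attained by a member of the original model of [1]. Let $\chi_j(x)=(x^S)_{|S|\le j}$.

**Proposition 3.** *Let $\rho$ be a fixed polynomial of degree $k$, and let $0\le j\le k/2$ be an integer. Take $L=1$ and $\Phi_1=\chi_j\chi_{k-j}^{\mathsf T}$. In (2), take $\omega^{(1)}(z)=P_1^{-2}(z-1)^2$ and freeze $z_2=1$. If $y_i=f_v(x_i)$, $\tau\le9^{-k}/4$ and $N\ge d^{k-j}\log d$, then*
$$\mathbb E_x\mathcal R(x)=O\Big(\sqrt{d^{k-j}\log d\,/N}\Big).$$

These are the tangent features of the gated network $\chi_j^{\mathsf T}W\chi_{k-j}$ on frozen parity units. The model is $0$-symmetric and has $q\asymp d^j$. By Theorem 2(b), its learning threshold is $d^{k-j}$ up to logarithms. For even $k$, the best exponent over all the models considered is therefore exactly $k/2$. In contrast, searching over the $2^d$ neurons learns the same target from $O(d)$ samples.

## 4 Discussion

**Depth.** The architecture enters our bound only through $q$ and $\Lambda$. A second hidden layer allows a weight matrix that is large on both sides, which lifts the restriction $q=O(d)$. One such matrix with suitable features already reaches the exponent $k/2$ for even $k$. Richer features from further layers cannot improve it.

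**Low rank adaptation.** The features may come from any pretrained network that is independent of $v$. A LoRA fine-tuning that beats our bound must leave the linearized regime, or differ from the optimization in Model 1 and (3).

**Exceptional inputs.** For $\tau=0$ and features without symmetry, Theorem 2 guarantees large error only on a fraction $c/N$ of inputs. It does not exclude a model engineered to sacrifice a small region in order to predict well elsewhere. We expect such models to exist.

**Remaining cases.** For odd $k$, a factor $\sqrt d$ separates our lower bound from Proposition 3. Logarithmic penalties, LoRA of constant rank and local minimizers are not covered.

## A Technical details

We write $X\lesssim Y$ if $X\le\Lambda^{c}Y$ for all large $d$, with $c$ depending only on $k'$. Since $\Lambda\to\infty$, this absorbs all fixed constants. We use three standard facts.

- **Hypercontractivity** [18, Chapter 9]. If $u$ has degree at most $k'$ and $r\ge2$, then $\|u\|_{L^r}\le(r-1)^{k'/2}\|u\|_{L^2}$.
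- **Matrix Khintchine and Bernstein** [19, Theorems 4.1.1 and 6.1.1]. Let $X_i$ be independent centered $m_1\times m_2$ matrices. Put $\sigma^2=\max\{\|\sum\mathbb EX_iX_i^{\mathsf T}\|,\|\sum\mathbb EX_i^{\mathsf T}X_i\|\}$ and $l=\log(m_1+m_2)$. If $\|X_i\|\le b$, then $\mathbb E\|\sum X_i\|\le\sigma\sqrt{2l}+bl/3$. The last term can be dropped if each $X_i$ is a random sign times a fixed matrix.
- **Matrix Chernoff** [19, Theorem 5.1.1]. For independent Hermitian $m\times m$ matrices with $0\preceq X_i\preceq\kappa I$ and $\|\sum\mathbb EX_i\|\le1/20$, we have $\mathbb P(\|\sum X_i\|\ge1/2)\le m(e/10)^{1/(2\kappa)}$.

### A.1 Examples

**Power penalties.** The function (2) is positive for $s>0$. It is concave in $s^2$ because it is a minimum of affine functions of $s^2$. Let $1/p=1/2+1/p_1+1/p_2$, with $p_i=\infty$ for a frozen transformation. Replace $s$ by $us$ and each $z_i$ by $1+u^{p/p_i}(z_i-1)\ge u^{p/p_i}z_i$. This multiplies each term of (2) by at most $u^p$, which proves (1).

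**Random networks.** Suppose $\Phi_\ell(x)=\xi_\ell(x)\xi'_\ell(x)^{\mathsf T}$, where both factors have norm at most $C_0$. Suppose also that the Gram kernel of each factor is uniformly within $\varepsilon^2$ of a function of $x\odot x'$. For Gaussian ReLU networks on normalized inputs, the proof of [17, Theorem 3.1] shows that the forward and backward inner products of a given pair are within $\varepsilon^2$ of their limits with probability $1-\delta$, at width $\mathrm{poly}(L,1/\varepsilon)\log(1/\delta)$. The limits depend only on $\langle x,x'\rangle$, so a union bound over the $4^d$ pairs gives the assumption.

Consider the operators $\mathcal Au=\langle u,\xi_\ell(\cdot)\rangle$ and $\mathcal A_su=\langle u,\xi_\ell(s\odot\cdot)\rangle$ into $L^2$. We have $\|\mathcal A\mathcal A^*-\mathcal A_s\mathcal A_s^*\|\le2\varepsilon^2$, so the square roots differ by at most $\sqrt2\varepsilon$. Write the polar decompositions $\mathcal A=(\mathcal A\mathcal A^*)^{1/2}O$ and $\mathcal A_s=(\mathcal A_s\mathcal A_s^*)^{1/2}O_s$. The contraction $V_\ell=O^*O_s$ then satisfies $\|\mathcal AV_\ell-\mathcal A_s\|\le\sqrt2\varepsilon$.

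Define $V_\ell'$ likewise and put $B_\ell^s=V_\ell B_\ell V_\ell'^{\mathsf T}$. No singular value increases, and each unit rank-one term incurs error at most $2\sqrt2C_0\varepsilon$. The model is therefore $3C_0\varepsilon$-symmetric.

### A.2 Fourier estimates

**Lemma 4.** *Let $\mu$ be a measure on $\mathcal X$ of mass at most $1$, with density at most $4d^{2k}$ relative to the uniform law. Then $\int h_v^2\,d\mu\lesssim1$ for all $v$. For every real function $\xi$, and every function $\Xi$ with values in real symmetric matrices of size at most $2P$,*
$$\mathbb E_v\Big(\int h_v\xi\,d\mu\Big)^2\lesssim d^{-k}\int\xi^2d\mu,\tag{5}$$
$$\mathbb E_v\Big\|\int h_v\Xi\,d\mu\Big\|\lesssim d^{-k/4}\Big\|\int\Xi^2d\mu\Big\|^{1/2}.\tag{6}$$

*Proof.* Hölder's inequality with exponent $r=\log(4d^{2k})$ and hypercontractivity give
$$\int u^2d\mu\le e\|u\|_{L^{2r}}^2\le\beta\,\mathbb Eu^2$$
for all $u$ of degree at most $k'$, where $\beta=e(2r)^{k'}\lesssim1$. This proves the first claim. By duality, $\sum_{|S|\le k'}(\int x^S\xi\,d\mu)^2\le\beta\int\xi^2d\mu$, and Parseval's identity in $v$ gives (5).

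Let $A_S=\int x^S\Xi\,d\mu$. Applying the dual bound to the coordinates of $\Xi u$, for each vector $u$, gives $\sum_{|S|\le k'}A_S^2\preceq\sigma^2I$ with $\sigma^2=\beta\|\int\Xi^2d\mu\|$. Since $|\hat h(S)|=O(d^{-|S|/2})$, it suffices to prove
$$\mathbb E\Big\|\sum_{|S|=j}v^SA_S\Big\|\lesssim d^{j/4}\sigma\qquad(k\le j\le k').$$

Color the coordinates independently and uniformly with $j$ colors. A set $S$ receives all colors with probability $j!/j^j$. By Jensen's inequality, at the cost of a constant we may fix a coloring and keep only those sets. The sum is then multilinear in $j$ independent sign vectors.

Apply the Khintchine inequality to each sign vector in turn. Each application moves one index to the rows or the columns of a block matrix and costs a factor $\lesssim1$. We end with $2^j$ deterministic block matrices with blocks $A_S$. Each has at most $d^{j/2}$ block rows or at most $d^{j/2}$ block columns. Every block row and block column has norm at most $\sigma$, so the matrix has norm at most $d^{j/4}\sigma$. ∎

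### A.3 Choosing the feature transformation

For a complex feature map $\phi$, a list of points $\zeta$ and a point $x$, define
$$D_\zeta=\Big(I+\sum_{z\in\zeta}\phi(z)\phi(z)^*\Big)^{-1},\qquad\pi_\phi(x\mid\zeta)=\frac1{1+\phi(x)^*D_\zeta\phi(x)}.$$
By the Schur complement formula, $\pi_\phi(x\mid\zeta)$ is the last diagonal entry of $(I+K)^{-1}$, where $K$ is the Gram matrix of the list $(\zeta,x)$. It increases when points are appended to $\zeta$, and decreases when coordinates are appended to $\phi$.

**Lemma 5.** *Let $H$ map $\mathcal X$ to real symmetric $m\times m$ matrices, and let $1\le t\le m$. Let $z_1,\dots,z_{2n}$ be random points whose joint law is invariant under permuting the last $n$. Write $x=z_{2n}$ and $\zeta=(z_1,\dots,z_{2n-1})$.*

*There is a deterministic $U\in\mathbb C^{m\times t}$ with $\|U\|\le1$ and, for each $\zeta$, a real orthogonal projection $\Gamma_\zeta$ and a real symmetric matrix function $\widetilde H_\zeta$, such that:*

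1. *$I-\Gamma_\zeta$ has rank at most $8n$.*
2. *The entries of $H-\widetilde H_\zeta$ span a function space of dimension at most $2n$.*
3. *For $\phi=\operatorname{vec}(HU)$ and every fixed real orthogonal projection $\Pi$ of rank at most $t$,*
$$\mathbb E\big[\pi_\phi(x\mid\zeta)^3\,\|\Gamma_\zeta\widetilde H_\zeta(x)\Pi\|_F^2\big]\le16.$$

*Proof.* Let $X_U$ have columns $\operatorname{vec}(H(z_i)U)$ for $i\le2n$. Choose $U$ to maximize
$$\mathbb E\log\det(I+X_U^*X_U)+\frac{2n}t\log\det(I-U^*U)$$
over $\|U\|<1$. A maximizer exists because the objective tends to $-\infty$ at the boundary. Put $M=(I+X_U^*X_U)^{-1}$ and $D=(I+X_UX_U^*)^{-1}$. Stationarity under rescaling $U$ gives
$$\operatorname{tr}[(I-UU^*)^{-1}-I]=\operatorname{tr}[(I-U^*U)^{-1}-I]=\frac t{2n}\mathbb E\operatorname{tr}(I-M)\le t.\tag{7}$$

Along each complex line $U+\omega V$, the derivative $\partial_\omega\partial_{\bar\omega}$ of the objective is nonpositive at $\omega=0$. Using $I-X_UMX_U^*=D$, and the analogous identity for the second term, this reads
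$$\mathbb E\operatorname{tr}[MX_V^*DX_V]\le\frac{2n}t\operatorname{tr}\big[(I-U^*U)^{-1}V^*(I-UU^*)^{-1}V\big].\tag{8}$$
We will sum (8) over $V=ue_b^{\mathsf T}$, where $b\le t$ and $u$ runs over a real orthonormal basis of the range of $\Pi$. By (7), the right sides sum to at most $(2n/t)(2t)^2=8nt$.

On the left, use $M\succeq M^2=\sum_iMe_ie_i^{\mathsf T}M$ and keep the last $n$ terms, which contribute equally in expectation. With $\pi=\pi_\phi(x\mid\zeta)$, write
$$Me_{2n}=\pi\Big(e_{2n}-\sum_{i<2n}c_i(x)e_i\Big),\qquad H^\circ(x)=H(x)-\sum_{i<2n}c_i(x)H(z_i),$$
where the complex functions $c_i$ depend on $\zeta$. Then $X_VMe_{2n}=\pi\operatorname{vec}(H^\circ(x)V)$. Also $D\succeq\pi D_\zeta$, because $D_\zeta^{-1}+\phi(x)\phi(x)^*\preceq\pi^{-1}D_\zeta^{-1}$. Let $D'$ be the average of the $t$ diagonal $m\times m$ blocks of $D_\zeta$. Summing (8) gives
$$nt\,\mathbb E\big[\pi^3\|D'^{1/2}H^\circ(x)\Pi\|_F^2\big]\le8nt.$$

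We have $0\preceq D'\preceq I$ and $\operatorname{tr}(I-D')\le2n$. Hence the span $\mathcal V$ of the eigenvectors of $D'$ with eigenvalue at least $1/2$ has codimension at most $4n$. Let $\Gamma_\zeta$ project onto $\mathcal V\cap\overline{\mathcal V}$. This projection is real, has corank at most $8n$, and satisfies $\Gamma_\zeta\preceq2D'$. Taking $\widetilde H_\zeta=\operatorname{Re}H^\circ$ gives all three claims. ∎

We now work in the setting of Theorem 1. Transposing blocks if necessary, assume $Q_\ell\le P_\ell$. Suppose that $B=\sum_{j\le J}B^{(j)}$ with $J\lesssim1$, where piece $j$ is supported on block $\ell_j$ and
$$\|B^{(j)}\|\le b_j/\sqrt{t_j},\qquad\|B^{(j)}\|_*\le b_j\sqrt{t_j}.\tag{9}$$
Here $\ell_j$, the integer $1\le t_j\le Q_{\ell_j}$ and $b_j>0$ are deterministic. Define
$$\lambda=\frac{d^k}{q\Lambda^{C_1}},\qquad\kappa=\frac1{4k\log d},\qquad H_j=\frac{b_j}{\sqrt\lambda}\begin{pmatrix}0&\Phi_{\ell_j}\\\Phi_{\ell_j}^{\mathsf T}&0\end{pmatrix},\qquad\widetilde B_j=\frac1{b_j}\begin{pmatrix}0&B^{(j)}\\0&0\end{pmatrix}.$$
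Then $f_B=\sqrt\lambda\sum_j\langle H_j,\widetilde B_j\rangle$ and $\|\widetilde B_j\|_F\le1$. A *slice* is a feature map $(\operatorname{vec}(H_jU_j))_{j\le J}$, where each $U_j$ is a fixed complex contraction with $t_j$ columns.

**Lemma 6.** *If $C_1=C_1(k')$ is large enough, the following holds for large $d$. Let $1\le n\le\lambda$, and let $\mathcal E\subseteq\mathcal X^n\times A$ have uniform measure at least $d^{-2k}$ in $\mathcal X^{n+1}$. Then some slice $\phi$ satisfies $\pi_\phi(x\mid Z)\le\kappa$ for at least half of the pairs $(Z,x)\in\mathcal E$.*

*Proof.* Draw $Z$ from the marginal of the uniform law on $\mathcal E$. Draw $n$ more points independently from the uniform law $\nu_Z$ on the fiber $\{x:(Z,x)\in\mathcal E\}$. Apply Lemma 5 to each $(H_j,t_j)$ with these $2n$ points, and let $\phi$ be the resulting slice. Suppose the conclusion fails. Then $\pi_\phi(x\mid\zeta)\ge\pi_\phi(x\mid Z)>\kappa$ with probability greater than $1/2$.

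The fiber has measure less than $d^{-2k}/4$ with probability at most $1/4$. In that case set $\mu=0$. Otherwise let $\mu$ be the restriction of $\nu_Z$ to $\{x:\pi_\phi(x\mid\zeta)>\kappa\}$. The measure $\mu$ depends on $\zeta$, is supported on $A$, satisfies the assumptions of Lemma 4, and has expected mass at least $1/4$.

For a given piece, drop the indices $j$ and $\zeta$ and put $\Sigma=\int\widetilde H\Gamma\widetilde H\,d\mu$. Deleting coordinates of $\phi$ increases $\pi_\phi$, so Lemma 5 gives
$$\mathbb E\operatorname{tr}(\Pi\Sigma)\le16\kappa^{-3}\lesssim1\quad\text{for every fixed projection }\Pi\text{ of rank at most }t.\tag{10}$$

Take $(v,B)$ independent of $\zeta$ and let $\Delta=\int h_vf_B\,d\mu$. The definition of $A$, Cauchy–Schwarz and Lemma 4 give
$$\mathbb E\Delta\ge\eta/4,\qquad\mathbb E\Delta^2\lesssim1.\tag{11}$$

Let $\mathcal H$ be the span of the entries of $H-\widetilde H$ for all pieces, together with the entries of one further matrix function per piece, specified below. This space depends only on $\zeta$ and will have dimension $\lesssim nq$. Let $\mathsf Q$ be the orthogonal projection onto $\mathcal H^\perp$ in $L^2(\mu)$, applied entrywise to matrices. Then $\mathsf QH=\mathsf Q\widetilde H$, and $\Delta=\sum_{j=0}^J\Delta_j$ with
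$$\Delta_0=\int f_B\,(I-\mathsf Q)h_v\,d\mu,\qquad\Delta_j=\sqrt\lambda\Big\langle\int h_v\,\mathsf QH_j\,d\mu,\ \widetilde B_j\Big\rangle.$$
Put $\delta=(\lambda q/d^k)^{1/2}=\Lambda^{-C_1/2}$. We show that every term satisfies $\mathbb E|\Delta_j|^{1/2}\lesssim\delta^{1/2}$.

*The low-dimensional term.* Apply (5) to an orthonormal basis of $\mathcal H$ in $L^2(\mu)$. With Cauchy–Schwarz, this gives $\mathbb E|\Delta_0|\lesssim(nq/d^k)^{1/2}\le\delta$.

*Pieces with $Q_\ell\le q$.* Let $\Pi_2$ project onto the last $Q_\ell$ coordinates, so that $\widetilde B=\widetilde B\Pi_2$. Add to $\mathcal H$ the entries of $(I-\Gamma)H\Pi_2$, which span at most $8nq$ dimensions. Then $\mathsf Q(H\Pi_2)=\mathsf Q(\Gamma\widetilde H\Pi_2)$. Summing (10) over coordinate projections gives
$$\mathbb E\int\|\mathsf Q(H\Pi_2)\|_F^2\,d\mu\le\mathbb E\operatorname{tr}(\Pi_2\Sigma)\lesssim q.$$
Applying (5) entrywise yields $\mathbb E|\Delta_j|\lesssim\delta$.

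*Pieces with $Q_\ell>q$.* Here $q=d^{k/2}\ge\lambda\ge n$. Put $G=(I+t\Sigma)^{1/2}$. Let $\Gamma_1$ be the orthogonal projection onto the range of $G\Gamma$, and let $\Gamma_0=I-\Gamma_1$, which has rank at most $8n$. Add to $\mathcal H$ the entries of $\Gamma_0G^{-1}HG^{-1}\Gamma_0$, which span at most $64n^2\le64nq$ dimensions. Then $\Xi=G^{-1}(\mathsf QH)G^{-1}$ satisfies $\Gamma_0\Xi\Gamma_0=0$.

The matrix $G^{-1}\Gamma_1G^{-1}$ is a positive semidefinite contraction whose range lies in that of $\Gamma$, so it is at most $\Gamma$. Since $\mathsf Q$ is a contraction,
$$\int\Xi\Gamma_1\Xi\,d\mu\preceq G^{-1}\Sigma G^{-1}\preceq I/t.$$
Hence $\int\|\Gamma_1\Xi\Gamma_0\|_F^2\,d\mu\le8n/t$ and $\|\int(\Gamma_1\Xi\Gamma_1)^2d\mu\|\le1/t$. Let $Y=\int h_v\Xi\,d\mu$. Applying (5) to the two off-diagonal blocks and (6) to $\Gamma_1\Xi\Gamma_1$ gives
$$\mathbb E\|Y\|\lesssim\sqrt{\frac n{td^k}}+\frac{d^{-k/4}}{\sqrt t}\lesssim\sqrt{\frac q{td^k}}.$$

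Write the singular value decomposition $\widetilde B=\sum_i\sigma_iu_iw_i^{\mathsf T}$, and set $F=\frac12\sum_i\sigma_i(u_iu_i^{\mathsf T}+w_iw_i^{\mathsf T})$. Then
$$|\Delta_j|=\sqrt\lambda\,\Big|\sum_i\sigma_i(Gu_i)^{\mathsf T}Y(Gw_i)\Big|\le\sqrt\lambda\,\|Y\|\operatorname{tr}(FG^2).$$
By (9), $\sqrt tF$ lies between $0$ and $I$ and has trace at most $t$. It is thus a convex combination of projections of rank at most $t$. It is also independent of $\zeta$, so (10) gives $\mathbb E\operatorname{tr}(FG^2)\lesssim\sqrt t$. Cauchy–Schwarz now yields $\mathbb E|\Delta_j|^{1/2}\lesssim\delta^{1/2}$.

*Conclusion.* Subadditivity of the square root gives $\mathbb E|\Delta|^{1/2}\lesssim\delta^{1/2}$. By (11) and Hölder's inequality,
$$\eta/4\le(\mathbb E|\Delta|^{1/2})^{2/3}(\mathbb E\Delta^2)^{1/3}\lesssim\Lambda^{-C_1/6}.$$
The implicit exponent does not depend on $C_1$, so this is a contradiction when $C_1$ is large. ∎

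### A.4 Proofs of the main results

#### A.4.1 Proof of Theorem 1 for types 1 and 2

*Decomposition.* For type 2, use one piece per block, with $t_j=1$ and $b_j=R$.

For type 1, each $\tilde\omega_\ell$ is continuous, strictly increasing and unbounded, by concavity and (1). Use one piece for each $\ell$ and each $t\in\{1,2,4,\dots\}$ with $t\le Q_\ell$. It consists of the singular components of $B_\ell$ with indices in $[t,2t)$. Let $s_j$ solve $t\tilde\omega_\ell(s_j)=R$. Then $\sigma_t(B_\ell)\le s_j$, so (9) holds with $b_j=s_j\sqrt t$. In both cases $J\lesssim1$.

*A well-conditioned kernel.* Let $n=\lceil\Lambda N\rceil$, which is at most $\lambda$ when $C$ is large. Start from $\mathcal E=\mathcal X^n\times A$. Apply Lemma 6 repeatedly, each time deleting the pairs for which $\pi\le\kappa$. Concatenating at most $T=\lceil2k\log_2d\rceil$ slices gives a map $\phi$ with
$$\mathbb P\big(x\in A,\ \pi_\phi(x\mid Z)>\kappa\big)\le d^{-2k}$$
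for uniform $(Z,x)$.

Draw $n+1$ uniform points, with Gram matrix $K$ under $\phi$, and put $M=(I+K)^{-1}$. By a union bound, with probability $1-o(1)$ we have $M_{ii}\le\kappa$ at every point in $A$. Retain each point independently with probability $1/20$, and let $\mathcal I$ index the retained points in $A$. The matrix Chernoff bound gives
$$\|M_{\mathcal I\mathcal I}\|=\Big\|\sum_{i\in\mathcal I}M^{1/2}e_ie_i^{\mathsf T}M^{1/2}\Big\|\le\frac12$$
except with probability $(n+1)d^{-2k}=o(1)$. Since $K\succeq I-M$, it follows that $K_{\mathcal I\mathcal I}\succeq I/2$.

With probability $1-o(1)$ at least $N$ points are retained, and the first $N$ of them are distributed as $x_1,\dots,x_N$. Hence, with probability $1-o(1)$, every $y$ admits a vector $w$ with $\|w\|^2\le2\|y\|^2$ and $w^*\phi(x_i)=y_i$ whenever $x_i\in A$.

*The penalty of the interpolant.* The function $w^*\phi$ is a sum of terms $\operatorname{tr}(W^*H_jU)$, at most $T$ for each $j$. Split the rows of $W$ and $U$ according to the two blocks of $H_j$. The real part of such a term is
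$$\big\langle\Phi_{\ell_j},\ b_j\lambda^{-1/2}\operatorname{Re}(\overline{W_1}U_2^{\mathsf T}+U_1W_2^*)\big\rangle.$$
We obtain a real interpolant $B'=\sum_jB'^{(j)}$ with
$$\operatorname{rank}B'^{(j)}\le4Tt_j,\qquad\|B'^{(j)}\|_F\le\theta b_j,\qquad\theta=(8T\Lambda N/\lambda)^{1/2}.$$
Increasing $C$ makes $\theta$ smaller than any prescribed power of $1/\Lambda$.

For type 2, the rank constraint holds and $\widetilde\Omega(B')\le L\sqrt{4T}\,\theta R\le R/2$.

For type 1, Weyl's inequality gives $\sigma_{J(i-1)+1}(B'_\ell)\le J\max_{j:\ell_j=\ell}\sigma_i(B'^{(j)})$. Using this, then concavity in $s^2$, then (1), we get
$$\widetilde\Omega(B')\le J\sum_j\widetilde\Omega(JB'^{(j)})\le J\sum_j4Tt_j\,\tilde\omega_{\ell_j}(J\theta s_j)\le4TJ^2(J\theta)^pR\le R/2.\qquad∎$$

#### A.4.2 Proof of Theorem 1 for type 3

Replace $B$ by $\mathbb E[B\mid v]$. This preserves $\widetilde\Omega(B)\le R$ and can only enlarge $A$. The array $F(v,x)=f_B(x)$ has rank at most $P$. For $|u|\le1/2$, define
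$$B_{x,u}=\mathbb E_v\Big[B\prod_i(1+uv_ix_i)\Big],\qquad\psi_u(x)=f_{B_{x,u}}(x).$$
The product is a probability density in $v$, so $\widetilde\Omega(B_{x,u})\le R$.

Let $m=\lceil\log_2(3\sqrt Pd^k)\rceil\lesssim1$. On $[-1/2,1/2]$, Markov's inequality for polynomials states that $\|\varphi'\|_\infty\le2m^2\|\varphi\|_\infty$ when $\deg\varphi\le m$. There is thus a grid $\mathcal G$ of $O(m^2)$ points on which every such polynomial attains at least half of its supremum norm.

Put $\lambda=d^{k/2}\Lambda^{-C_1}$, which is at least $1$ by (4) when $C\ge C_1$. Let
$$A'=\{x\in A:\max_{u\in\mathcal G}|\psi_u(x)|<\lambda\}.$$
We claim that $\mathbb P(A')<d^{-k}$. Suppose otherwise, and expand
$$\mathbb E[\psi_u(x)\mid x\in A']=\sum_rc_ru^r,\qquad c_r=\sum_{|S|=r}\mathbb E[F(v,x)v^Sx^S\mid x\in A'].$$
The summands are the diagonal Fourier entries of the operator with kernel $F\mathbf 1_{A'}/\mathbb P(A')$. This operator has rank at most $P$ and Hilbert–Schmidt norm at most $3d^k$. Bounding the diagonal by the trace norm gives $\sum_r|c_r|\le3\sqrt Pd^k\le2^m$.

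Truncating the expansion at degree $m$ therefore changes it by at most $1$ on the interval. The truncation is bounded by $2\lambda$ on the grid, hence by $4\lambda$ on the interval. Iterating Markov's inequality gives $|c_r|\lesssim\lambda$ for $r\le k'$. Since $\hat h(S)$ depends only on $|S|$,
$$\eta\le\mathbb E[F(v,x)h_v(x)\mid x\in A']\lesssim\lambda d^{-k/2}=\Lambda^{-C_1}.$$
This is false for large $C_1$, which proves the claim.

With probability $1-o(1)$, every $x_j\in A$ thus has some $u_j\in\mathcal G$ with $|\psi_{u_j}(x_j)|\ge\lambda$. Set $B^{(j)}=B_{x_j,u_j}/\psi_{u_j}(x_j)$, which has penalty at most $R/\lambda$. The matrix $\Psi_{ij}=f_{B^{(j)}}(x_i)$, indexed by the sample points in $A$, has unit diagonal.

For fixed $x\in A$ and fixed $u$, Jensen's inequality gives $\mathbb E_{x'}f_{B_{x',u}}(x)^2\le9$. Summing over the grid, $\|\Psi-I\|_F^2$ is bounded by a random variable of mean at most $9N^2|\mathcal G|/\lambda^2=o(1)$. Hence $\|\Psi^{-1}\|\le2$ with probability $1-o(1)$. Restricting $y$ to these points, $B'=\sum_j(\Psi^{-1}y)_jB^{(j)}$ interpolates, and
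$$\widetilde\Omega(B')\le2\sqrt N\|y\|R/\lambda\le R/2$$
when $C$ is large. ∎

#### A.4.3 Proof of Theorem 2

We prove the statement with $3\eta$ in place of $\eta$. Define $\alpha$ by $3^{k'/2}(2\alpha)^{1/4}=\eta$. Choose a quantile $R$ with
$$\mathbb P(\widetilde\Omega(\widehat B)\le R)\ge1-\alpha,\qquad\mathbb P(\widetilde\Omega(\widehat B)\ge R)\ge\alpha.$$
We first show that every random pair with a uniform first component and penalty at most $R$ has
$$\mathbb P(x\notin A)\ge\tfrac\alpha2\max\{\tau,1/N\}.\tag{12}$$
If $R=0$, then $A$ is empty. Otherwise, note that $\|y\|^2\le\Lambda N$ with probability $1-o(1)$. By Theorem 1, outside an event of probability $o(1)$, having at most $\tau N$ sample points outside $A$ forces $\widetilde\Omega(\widehat B)\le R/2$. So with probability at least $\alpha/2$, at least $\lfloor\tau N\rfloor+1$ points lie outside $A$. Taking the expected number of such points gives (12).

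Let $\mathcal F\subseteq\{\widetilde\Omega(\widehat B)\le R\}$ be an event of probability at least $1-2\alpha$, and put $B=\widehat B\mathbf 1_{\mathcal F}$. We have $\mathbb E_v[f_v(x)h_v(x)]=a$ and $\|h\|_{L^4}\le3^{k'/2}$. Hölder's inequality and the triangle inequality give, for every $x$,
$$\mathbb E[f_B(x)h_v(x)]\ge a-\eta-\sqrt{\mathcal R(x)},\qquad\big(\mathbb Ef_B(x)^2\big)^{1/2}\le1+\sqrt{\mathcal R(x)}.\tag{13}$$
Thus $A$ contains every $x$ with $\mathcal R(x)<(a-3\eta)^2$, and (12) proves (a).

For (b), suppose that $\mathbb E_x\mathcal R(x)<(a-3\eta)^2$ for infinitely many $d$. Choose $\mathcal F$ so that $\varepsilon\sqrt N\sum_\ell\|B_\ell\|_*=o(1)$ uniformly. Let $s\in\mathcal X$ be uniform and independent, and consider the pair $(v\odot s,B^s)$.

For every fixed $x$, averaging (13) shows that $\mathbb E[f_B(s\odot x)h_{v\odot s}(x)]\ge2\eta$ and $\mathbb Ef_B(s\odot x)^2\le4$. Let $e(x)^2=\mathbb E(f_{B^s}(x)-f_B(s\odot x))^2$. By $\varepsilon$-symmetry, $\mathbb E_xe(x)^2=o(1/N)$. The set $A$ of the new pair contains $\{x:e(x)\le\eta\}$, so its complement has measure $o(1/N)$. This contradicts (12). ∎

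#### A.4.4 Proof of Proposition 3

Constants here depend on $\rho$. Each power of $\langle v,x\rangle/\sqrt d$ up to the $k$-th is a product of two powers, of degrees at most $j$ and $k-j$. Both factors have bounded $L^2$ norm. Hence $f_v=f_{B^\star}$ for some $B^\star$ with $\|B^\star\|_*=O(1)$.

Let $\gamma=P_1^{-2}$. Taking $z_1=1+(s/\sqrt\gamma)^{1/2}$ in (2) gives $\tilde\omega(s)\le2\sqrt\gamma s$. Treating $z_1\ge2$ and $z_1\le2$ separately gives
$$\tilde\omega(s)\ge\min\{\sqrt\gamma s,\,s^2/4\}\ge\sqrt\gamma s-\gamma.$$
Optimality of $\widehat B$ then implies $\|\widehat B\|_*\le2\|B^\star\|_*+1$.

The error $u=f_{\widehat B}-f_v$ therefore lies in a fixed class $\mathcal U=\{f_B:\|B\|_*\le C_2\}$. By hypercontractivity, this class is bounded in $L^2$. The matrices $\Phi_1(x)$ have norm at most $Q_1$ and variance parameter $Q_1=O(d^{k-j})$. The matrix Bernstein inequality thus bounds the Rademacher complexity of $\mathcal U$ by $\mathfrak r=O(\sqrt{d^{k-j}\log d/N})$.

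For $b>0$, let $\varphi_b(z)=\min\{2|z|/b,1\}$. If $\|u\|_{L^2}\ge b$, then hypercontractivity and the Paley–Zygmund inequality give $\mathbb E_x\varphi_b(u(x))\ge\frac9{16}9^{-k}$. The sample mean of $\varphi_b(u)$ is at most $\tau\le9^{-k}/4$.

By symmetrization and contraction, the largest gap between the mean and the sample mean over $\varphi_b\circ\mathcal U$ has expectation $O(\mathfrak r/b)$. Markov's inequality gives $\mathbb P(\|u\|_{L^2}\ge b)=O(\mathfrak r/b)$. Integrating against $2b\,db$ over the bounded range of $\|u\|_{L^2}$ yields $\mathbb E\|u\|_{L^2}^2=O(\mathfrak r)$. ∎
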